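\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kstar}{K^{\star}}

\title{The Strongest Bell Tests: Optimality of CHSH and GHZ\\ for Binary Settings and Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bell experiment gathers evidence against local realism at a rate called its statistical
strength, the KL divergence from its law to the nearest local law. On numerical grounds,
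van Dam, Gill and Gr\"unwald conjectured that, with two settings and two outcomes per party,
no two-party experiment is stronger than CHSH and no three-party experiment is stronger than
GHZ. We prove both conjectures, for all quantum states, all measurements and all joint
distributions of the settings. The maximal strengths are
$\kl(\sin^2\frac\pi8,\frac14)=0.03207\ldots$ and $\log\frac43=0.28768\ldots$ nats per trial.
We read a Bell test as a certification problem with a known logger, in which a bettor stakes
on one payoff and hedges with fair bets on the settings. For two parties we show that what a
quantum experiment gains from hedging never makes up for the violation it gives up. For three
parties we bound the quantum law by a multiple of a local law and remove one party at a time. It follows
that a two-party sequential test at level $\delta$ needs at least $31.17\log(1/\delta)$ trials
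in expectation, however it adapts, and that CHSH is within five trials of optimal.
\end{abstract}

\noindent\textbf{Keywords:} Bell inequalities, statistical strength, testing by betting,
e-values, sequential testing

\section{Introduction}
\label{sec:intro}

Consider a laboratory that wants to refute local realism. In each trial it sends one particle
to each of $n$ parties, draws one of two measurement settings for each party, and records one
of two outcomes. It may choose the quantum state, the measurements and the distribution of the
settings. Trials are slow, so it wants the choice that reaches a given significance level
soonest. \citet{vandam2005} identified the figure of merit. It is the \emph{statistical
strength}, the KL divergence from the law of a trial to the closest law that a local theory
can produce.

A larger violation of a Bell inequality need not mean a larger strength. The divergence sees
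the whole table of probabilities, and it is especially sensitive to outcomes that almost never
occur, as in the argument of \citet{hardy1993}. Partially entangled states create such
outcomes while violating the inequality less. With three outcomes per party, the strongest
known experiment does use a partially entangled state \citep{acin2005}.

For binary outcomes, \citet{vandam2005} computed the strengths of the classical experiments
and searched numerically for better ones. They conjectured that, even with correlated
settings, the experiment of \citet{chsh1969} (CHSH) is the best for two parties and that of
\citet{ghz1989} (GHZ) is the best for three. \citet[Section~3]{gill2007} records the
two-party statement as numerically supported but unproved. We know of no later proof of
either. The question is therefore: \emph{can any quantum experiment with binary settings and
outcomes refute local realism faster than CHSH or GHZ?}

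We start from the description of optimal certificates that \citet{wang2026} gives for
off-policy evaluation. There, actions are drawn by a known logger and everything else is
adversarial. The null consists of the laws under which all bets on the logged actions are fair
and one payoff has nonpositive mean. The best certificate stakes on that payoff and uses the
fair bets as hedges, and a superhedging price limits the stake. A two-party Bell test has the
same form, with the setting generator as logger and the CHSH score as payoff. This view
suggests a proof of the first conjecture. For two parties we move probability only in directions
that keep every hedge fair, and we bound the extra divergence that this restriction costs. For
three parties we use an entrywise two-party bound as the last step of an induction over the parties.

In short, both conjectures are true. Moreover, a single local theory attains the bound at all
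settings simultaneously, so the local realist need not know how the settings are drawn.

\paragraph{Contributions.}
\begin{enumerate}
\item Every two-party quantum experiment has strength at most
$K_2=\kl(\sin^2\frac\pi8,\frac14)$. Up to relabelling, equality holds only for the CHSH
correlations with uniform settings (Theorem~\ref{thm:chsh}).
\item Every three-party quantum law is bounded entrywise by $4/3$ times a local law. Its
strength is therefore at most $K_3=\log\frac43$, the strength of GHZ (Theorem~\ref{thm:ghz}).
\item The same constants govern fully adaptive sequential experiments, at every level and up
to a few trials (Corollary~\ref{cor:seq}). The constant $4/3$ is also the largest ratio of
quantum to classical value in a three-player game with one-bit questions and answers
(Corollary~\ref{cor:games}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setting} fixes notation.
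Sections~\ref{sec:two} and~\ref{sec:three} treat two and three parties,
Section~\ref{sec:cons} draws consequences, and Section~\ref{sec:conc} lists what remains open.
The longer proofs are in the appendix.

\section{Related work}
\label{sec:related}

The definition of strength and its link with betting are known. What we add are sharp upper
bounds over all quantum experiments of a given type.

\paragraph{Statistical strength.} \citet{peres2000} compared Bell experiments by likelihood
ratios. \citet{vandam2005} gave the minimax definition and found the values $K_2$ and $K_3$
for CHSH and GHZ. \citet{acin2005} and \citet{gill2007} optimized numerically in larger
scenarios, and \citet{zhang2010} did so for unbalanced states and lossy detectors. Such
computations bound the best achievable strength from below.

\paragraph{Betting and hedges.} \citet{zhang2011} gave a betting protocol that attains the
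strength of a given Bell experiment. The underlying duality is that of growth-optimal
e-variables \citep{grunwald2024}. \citet{gill2023} used the no-signalling equalities as control
variates. From \citet{wang2026} we take the reading of such equalities as hedges and the
resulting form of the null; Lemma~\ref{lem:dom} parallels the bound there on the stake by a superhedging price. That paper does
not consider Bell tests.

\paragraph{Geometry of quantum correlations.} \citet{cirelson1980} and \citet{werner2001}
found the maximal quantum violations of correlation inequalities with binary settings. These
are linear criteria and do not bound the strength (Remark~\ref{rem:hardy}). We rely on the
reduction to qubits of \citet{masanes2005} and on a decomposition due to
\citet{bierhorst2016}. The joint measurement in Section~\ref{sec:three} is standard
\citep{banik2013,designolle2019}, as is the link between joint measurability and locality
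\citep{fine1982,wolf2009}.

\section{Setting}
\label{sec:setting}

\paragraph{Behaviours.} The settings $x\in\{0,1\}^n$ are drawn from a known law $\sigma$,
which need not be a product. A \emph{behaviour} $P=(P_x)$ gives the law of the outcomes
$o\in\{\pm1\}^n$ for each $x$. It is \emph{local} if it is a mixture of deterministic
behaviours in which $o_i$ depends only on $x_i$. It is \emph{quantum} if
$P_x(o)=\operatorname{tr}[\varrho\bigotimes_iM^{i,x_i}_{o_i}]$ for a state $\varrho$ and
measurements (POVMs) $M^{i,x_i}$ in any dimension. Both kinds are \emph{no-signalling}: the
law of the outcomes of any group of parties does not depend on the other settings. Logarithms
are natural, and $\kl$ is the binary relative entropy.

\begin{definition}[Statistical strength]
$\Kstar(P,\sigma)=\min\bigl\{\sum_x\sigma_x\KL(P_x\|Q_x):Q\text{ local}\bigr\}$.
\end{definition}

\paragraph{The CHSH cycle.} For $n=2$, let $z_1,z_3$ be the outcomes of the first party's two
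measurements and $z_2,z_4$ those of the second party's. Put $z_5=-z_1$. \emph{Edge}
$k\in\{1,2,3,4\}$ is the setting that reveals $(z_k,z_{k+1})$, and $P_k$ is its law. The two
cells with $z_k=z_{k+1}$ are \emph{winning} and the other two are \emph{losing}. The
\emph{violation} is
\[
v(P)=1-\sum_{k=1}^4P_k(\text{lose}).
\]
Every deterministic assignment loses on some edge, so local behaviours have $v\le0$. Exactly
eight assignments $D_1,\dots,D_8$ lose on only one edge, one for each losing cell. We write
$N^+$, $N^-$ and $P^\circ$ for the behaviours with uniform marginals that lose on each edge
with probability $0$, $1$ and $\sin^2\frac\pi8$. The CHSH experiment is $P^\circ$ with uniform
settings.

\begin{lemma}[The null is cut out by one inequality]
\label{lem:poly}
Let $P$ be no-signalling with $v=v(P)\ge0$, and let $p_1,\dots,p_8$ be the probabilities of
its losing cells.
\begin{enumerate}
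\item[(i)] $P=vN^++\sum_jp_jD_j$. In particular, each winning cell has probability at least
$v/2$, and $P$ is local if $v=0$.
\item[(ii)] The value $\Kstar(P,\sigma)$ is unchanged if $Q$ ranges over all no-signalling
behaviours with $v(Q)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the decomposition of \citet{bierhorst2016}. The losing probabilities determine
$\E z_kz_{k+1}$ and $\E z_k-\E z_{k+1}$ for every $k$. Since $\E z_5=-\E z_1$, they determine
the marginals too, and hence the behaviour. Both sides are no-signalling and have the same
losing probabilities. (ii) The segment from $P$ to such a $Q$ contains a point with $v=0$. This
point is local by (i), and by convexity its divergence from $P$ is at most that of $Q$.
\end{proof}

\paragraph{Bets.} Let $\sigma>0$. A trial can be revealed one party at a time, setting before
outcome, in either order. A bet on the next setting at the odds given by $\sigma$ is fair in
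both orders exactly when the behaviour is no-signalling. Write $B\nu$ for the total payoff of
such bets, and let $X=(\frac14-\1\{\text{lose}\})/\sigma_k$ on edge $k$, so that $\E_QX=v(Q)$.
By Lemma~\ref{lem:poly}(ii), $\Kstar$ is a certification exponent in the sense of
\citet{wang2026}. It is the optimal growth rate of a nonnegative wealth factor
$1+\lambda X+B\nu$ with $\lambda\ge0$. Our proofs construct null laws directly, so they do not
depend on this duality.

\paragraph{Facts used.} We quote three results about two parties.
\begin{enumerate}
\item[(F1)] A no-signalling behaviour that is not local has $v>0$ after a relabelling of
outcomes and settings \citep{fine1982}.
\item[(F2)] Every quantum behaviour has $v\le\sqrt2-1$, and $P^\circ$ is quantum and attains
this value \citep{cirelson1980}.
\item[(F3)] Every quantum behaviour is a finite mixture of local behaviours and \emph{qubit
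behaviours} \citep{masanes2005}. These come from a real pure two-qubit state and observables
$\bigl(\begin{smallmatrix}\cos\alpha&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{smallmatrix}\bigr)$.
By the real Schmidt decomposition, the state may be taken to be
$(\Phi^++\sqrt r\,\Phi^-)/\sqrt{1+r}$, where $r\in[0,1]$ and
$\Phi^\pm=(|00\rangle\pm|11\rangle)/\sqrt2$.
\end{enumerate}

\section{The strongest two-party test}
\label{sec:two}

\subsection{Upper bound}

\begin{theorem}[CHSH is optimal]
\label{thm:chsh}
For every two-party quantum behaviour $P$ there is a local behaviour $Q$ with
\[
\KL(P_k\|Q_k)\le K_2:=\kl\bigl(\sin^2\tfrac\pi8,\tfrac14\bigr)=0.032074\ldots
\qquad(k=1,2,3,4).
\]
Hence $\Kstar(P,\sigma)\le K_2$ for every $\sigma$. Equality holds if and only if $P$ is a
relabelling of $P^\circ$ and $\sigma$ is uniform.
\end{theorem}

\begin{remark}[The hedges are the difficulty]
\label{rem:hardy}
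With uniform settings, (F2) shows at once that a bettor who only counts wins grows at rate at
most $K_2$. A hedged bettor is not limited in this way. Let $D$ be the assignment
$z_1=\dots=z_4=+1$, and take $P=vN^++(1-v)D$ with $v=\sqrt2-1$. Multiply wealth by $2$ on the
cell $(z_1,z_4)=(-,+)$, by $0$ on the cells $(z_k,z_{k+1})=(-,+)$ for $k\le3$, and by $1$
otherwise. This is Hardy's bet, and it has mean at most one under every local law. Its growth
rate under $P$ is $(v/8)\log2>0.0358$. A proof must therefore use more about quantum
behaviours than (F2).
\end{remark}

\subsection{Transfers that keep every hedge fair}

A \emph{transfer} of size $t\ge0$ on an edge removes mass $t/2$ from each winning cell and adds
$t/2$ to each losing cell. It preserves both marginals, so all bets on the settings stay fair,
and it lowers $v$ by $t$. By Lemma~\ref{lem:poly}, it suffices to split $v$ into four transfers
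that each cost at most $K_2$.

For a qubit behaviour, each edge is proportional to a table with
\begin{equation}
\label{eq:cells}
\text{winning masses }w_\pm=\tfrac12(\cos\theta\pm a)^2,\qquad
\text{losing masses }p_\pm=\tfrac12(\sin\theta\pm b)^2,
\end{equation}
where $|\theta|\le\pi/2$. The total mass is $1+a^2+b^2$. The \emph{biases} $a$ and $b$ vanish
for a maximally entangled state, and we may take $a,b\ge0$. Let
\[
g(p,\tau)=\tau-p\log\Bigl(1+\frac\tau p\Bigr)=\int_0^\tau\frac{s}{p+s}\,ds,
\]
with $g(0,\tau)=\tau$ for $\tau\ge0$, and $g=\infty$ if $\tau<0$ and $p+\tau\le0$. The
\emph{cost} of a transfer is
\[
F(t)=\underbrace{g(w_+,-t/2)+g(w_-,-t/2)}_{F_{\rm win}(t)}
+\underbrace{g(p_+,t/2)+g(p_-,t/2)}_{F_{\rm lose}(t)}.
\]
Divided by the total mass, this is the KL divergence from the edge to its modification. We call
$t$ \emph{affordable} for $(\theta,a,b)$ if $F(t)\le K_2(1+a^2+b^2)$, and \emph{strictly}
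affordable if the inequality is strict.

Small violations will be treated separately, so we only need edges with
\begin{equation}
\label{eq:adm}
\cos\theta-a\ge\sqrt{0.15\,(1+a^2)}.
\end{equation}
Write $\xi=\theta-\pi/8$ and $\Lambda_0=\log\frac{3+2\sqrt2}3$, and define
\begin{align*}
c&=\frac{\sqrt3\,\Lambda_0}{4\sinh(\Lambda_0/2)}=0.85031\ldots,&
f(\theta)&=\tfrac14+c\xi,\qquad T(\theta)=f(\theta)-\sin^2\theta,\\
U(\theta)&=0.47\sin2\theta-\tfrac14(1+\xi),&
V(\theta)&=0.47\sin2\theta+\tfrac14(1+\xi).
\end{align*}

\begin{proposition}[Edge bound]
\label{prop:edge}
Under \eqref{eq:adm}, the transfer
\[
t(\theta,a,b)=\max\bigl\{0,\ T(\theta)-U(\theta)\,a^2-(1-V(\theta))\,b^2\bigr\}
\]
is affordable. It is strictly affordable unless $(\theta,a,b)=(\pi/8,0,0)$.
\end{proposition}

The functions are chosen so that these transfers telescope around the cycle and add up to at
least the violation. We prove the proposition by introducing the two biases one at a time.

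\begin{lemma}[No bias]
\label{lem:none}
If $0<\theta\le\pi/4$ and $T(\theta)\ge0$, then $T(\theta)$ is affordable for $(\theta,0,0)$,
strictly unless $\theta=\pi/8$.
\end{lemma}

\begin{lemma}[Bias in the winning cells]
\label{lem:win}
Assume \eqref{eq:adm} and $t_0:=T(\theta)-U(\theta)a^2>0$. Then $\theta>0$, and
\begin{enumerate}
\item[(i)] $t_0$ is affordable for $(\theta,a,0)$, strictly unless $(\theta,a)=(\pi/8,0)$;
\item[(ii)] $V(\theta)\le\sin^2\theta/(\sin^2\theta+t_0)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bias in the losing cells]
\label{lem:lose}
Let $\theta>0$, let $t_0>0$ be affordable for $(\theta,a,0)$, and put
$\rho=\sin^2\theta/(\sin^2\theta+t_0)$. For $b>0$, every $t$ with $0\le t\le t_0-(1-\rho)b^2$ is
strictly affordable for $(\theta,a,b)$.
\end{lemma}

The lemmas are proved in Appendices~\ref{app:none}--\ref{app:lose}.

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
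We have $V<1$ by \eqref{eq:maxima}. So if $t(\theta,a,b)>0$, then $t_0>0$. For $b=0$ apply
Lemma~\ref{lem:win}(i). For $b>0$, Lemma~\ref{lem:win}(ii) gives
$t(\theta,a,b)\le t_0-(1-\rho)b^2$, and Lemma~\ref{lem:lose} applies.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:chsh}]
Convexity reduces the claim to qubit behaviours. One explicit local model covers all
no-signalling behaviours with $v\le0.15$. When $v>0.15$, every edge satisfies \eqref{eq:adm},
and the transfers of Proposition~\ref{prop:edge} remove the whole violation.
Appendix~\ref{app:chsh} gives the details.
\end{proof}

\section{The strongest three-party test}
\label{sec:three}

\subsection{The superhedging price of the CHSH payoff}

The superhedging price of the short claim $-X$ is the maximum of $\E_Q[-X]$ over no-signalling
$Q$. It equals $3$ and is attained at $N^-$. As in \citet{wang2026}, a nonnegative factor
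$1+\lambda X+B\nu$ must then have $\lambda\le1/3$, so its mean under $P$ is at most $1+v/3$.
The next lemma is the primal form of this statement.

\begin{lemma}[Domination for two parties]
\label{lem:dom}
For every two-party quantum behaviour $P$ there is a local $Q$ with $P\le\frac{2+\sqrt2}3\,Q$
entrywise.
\end{lemma}

\begin{proof}
By (F1) we may assume $v=v(P)>0$. The behaviour $Q=(P+\frac v3N^-)/(1+\frac v3)$ is
no-signalling and has $v(Q)=0$, so it is local by Lemma~\ref{lem:poly}(i). It satisfies
$P\le(1+\frac v3)Q$, and $v\le\sqrt2-1$ by (F2).
\end{proof}

\subsection{Induction over the parties}

\begin{theorem}[GHZ is optimal]
\label{thm:ghz}
For $n\ge2$ let $C_n=\frac{2+\sqrt2}3(4-2\sqrt2)^{n-2}$, so that $C_3=4/3$. For every
$n$-party quantum behaviour $P$ there is a local $Q$ with $P\le C_nQ$ entrywise. Hence
$\KL(P_x\|Q_x)\le\log C_n$ for every $x$. For $n=3$, the maximum of $\Kstar(P,\sigma)$ over
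quantum $P$ and all $\sigma$ is $K_3=\log\frac43$, and the GHZ experiment attains it.
\end{theorem}

\begin{proof}
The case $n=2$ is Lemma~\ref{lem:dom}, so let $n\ge3$. After adding ancillas, we may assume
that the first party measures observables $A_0,A_1$ with $A_j^2=I$. For
$e=(e_0,e_1)\in\{\pm1\}^2$ define
\[
G_e=\frac18\Bigl(I+\frac{e_0A_0+e_1A_1}{\sqrt2}\Bigr)^2
=\frac14\Bigl(I+\frac{e_0A_0+e_1A_1}{\sqrt2}+e_0e_1\frac{A_0A_1+A_1A_0}4\Bigr).
\]
These operators are positive and sum to $I$. With $\eta=(2+\sqrt2)/4$,
\begin{equation}
\label{eq:joint}
\sum_{e:\,e_j=o_1}G_e=\eta\,\frac{I+o_1A_j}2+(1-\eta)\,\frac{I-o_1A_j}2
\ \succeq\ \eta\,\frac{I+o_1A_j}2 .
\end{equation}
Let $\pi_e$ be the probability of $e$ when the first party measures $G$. Given $e$, the other
parties have an $(n-1)$-party quantum behaviour $P^e$. By induction, $P^e\le C_{n-1}Q^e$ for a
local $Q^e$. Write $x'$ and $o'$ for the settings and outcomes of those parties. Then
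\eqref{eq:joint} gives
\[
P_x(o)\le\frac1\eta\sum_e\pi_e\1\{e_{x_1}=o_1\}P^e_{x'}(o')
\le\frac{C_{n-1}}\eta\sum_e\pi_e\1\{e_{x_1}=o_1\}Q^e_{x'}(o').
\]
The last sum is a local behaviour, and $1/\eta=4-2\sqrt2$.

In the GHZ experiment $\sigma$ is uniform on four settings, and a parity condition holds with
certainty. Every local behaviour satisfies it with probability at most $3/4$
\citep{mermin1990}. Data processing gives $\Kstar\ge\log\frac43$.
\end{proof}

\section{Consequences of the bounds}
\label{sec:cons}

\subsection{Adaptive sequential experiments}

An \emph{adaptive experiment} chooses the state, the measurements and $\sigma$ for each trial
from the record of earlier trials, and may keep quantum memory. The settings are drawn afresh
from $\sigma$. A \emph{local theory with memory} answers each record with a local behaviour. A
stopping time $\tau$ is \emph{$\delta$-sound} if it is finite with probability at most $\delta$
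under every such theory.

\begin{corollary}[Number of trials]
\label{cor:seq}
Let $n\in\{2,3\}$ and $\delta\in(0,1)$. In every adaptive quantum experiment, each
$\delta$-sound stopping time satisfies $\E\tau\ge\log(1/\delta)/K_n$. The CHSH experiment has a
$\delta$-sound stopping time with $\E\tau\le\log(1/\delta)/K_2+5$. The GHZ experiment has one
with $\tau=\lceil\log(1/\delta)/K_3\rceil$.
\end{corollary}

\begin{proof}
We use the standard change of measure, as in \citet{wang2026}. Given any record, the next
trial has a quantum behaviour. Let the local theory answer with the $Q$ of
Theorem~\ref{thm:chsh} or~\ref{thm:ghz}. By the chain rule, the two laws of the record stopped
at $\min(\tau,N)$ have divergence at most $K_n\E\tau$. If $\E\tau<\infty$, the event
$\{\tau\le N\}$ has quantum probability tending to one and local probability at most $\delta$.
Data processing and $N\to\infty$ give $K_n\E\tau\ge\log(1/\delta)$.

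For CHSH, multiply wealth by $(2+\sqrt2)/3$ after a win and by $2-\sqrt2$ after a loss. For
GHZ, use the factors $4/3$ and $0$. Stop when wealth reaches $1/\delta$. Under a local theory
each factor has conditional mean at most one, so Ville's inequality gives soundness. The bound
for CHSH follows from Wald's identity, since the overshoot of the log-wealth is below
$0.13<5K_2$.
\end{proof}

\subsection{Three-player games}

\begin{corollary}[Quantum advantage]
\label{cor:games}
In every three-player game with one-bit questions, one-bit answers and nonnegative payoffs, the
classical value is at least $3/4$ of the quantum value. The GHZ game attains this ratio.
\end{corollary}

\begin{proof}
Integrate the payoff against $P\le\frac43Q$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

With binary settings and outcomes, CHSH and GHZ are the strongest Bell tests for two and three
parties. Partial entanglement, general measurements, other setting distributions and adaptivity
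cannot improve on them.

Two extensions remain open. For $n\ge4$, Theorem~\ref{thm:ghz} gives an upper bound that we do
not know to be sharp. \citet{vandam2005} also conjectured the optimal two-party strength with
three outcomes, where the reduction to qubits is not available.

\appendix

\section{Overview of the appendix}
\label{app:overview}

Appendices~\ref{app:none}, \ref{app:win} and~\ref{app:lose} prove Lemmas~\ref{lem:none},
\ref{lem:win} and~\ref{lem:lose}, and Appendix~\ref{app:chsh} proves Theorem~\ref{thm:chsh}.
Each numerical statement is an evaluation of an elementary function at a stated point, or a
bound on an explicit polynomial.

\paragraph{The cost.} The function $g$ is nonnegative, jointly convex, homogeneous of degree
one and nonincreasing in $p$. So $F$ is convex and increasing where it is finite, with
$F(0)=0$. For $w>0$ and $\tau\ge0$,
\begin{equation}
\label{eq:series}
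g(w,-\tau)=\sum_{j\ge2}\frac{\tau^j}{j\,w^{j-1}} .
\end{equation}

\paragraph{The functions $T$, $U$ and $V$.} To six decimals,
$f(\theta)=0.850312\,\theta-0.083917$. The function $T$ is concave on $[0,\pi/4]$ and convex on
$[\pi/4,\pi/2]$. The functions $U$ and $V$ are concave on $[0,\pi/2]$. On $[0,\pi/4]$, $T$ peaks
where $\sin2\theta=c$, at $\theta=0.508\ldots$. The peak of $V$ is where $\cos2\theta=-25/94$.
Evaluating there, and using $U(0.24)>0.005$ and $U(0.9)>0.08$, gives
\begin{equation}
\label{eq:maxima}
T<0.112\text{ on }[0,\tfrac\pi4],\qquad
V<0.84\text{ on }[-\tfrac\pi2,\tfrac\pi2],\qquad
U>0\text{ on }[0.24,0.9].
\end{equation}

\paragraph{Taylor bounds.} Let $l_0=\sin^2\frac\pi8$ and $h=1/\sqrt2$. For
$-\pi/8\le\xi\le0$,
\begin{equation}
\label{eq:left}
\sin^2\theta\ge l_0+h(\xi+\xi^2),\qquad h(1+2\xi-2\xi^2)\le\sin2\theta\le h(1+2\xi).
\end{equation}
For $0\le\xi\le\pi/8$,
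\begin{equation}
\label{eq:right}
\begin{gathered}
l_0+h\bigl(\xi+\xi^2-\tfrac23\xi^3-\tfrac13\xi^4\bigr)\le\sin^2\theta\le l_0+h(\xi+\xi^2),\\
h(1+2\xi)-2\xi^2\le\sin2\theta\le h(1+2\xi-2\xi^2).
\end{gathered}
\end{equation}
Each follows from the Lagrange form of the remainder at $\theta=\pi/8$.

\section{Proof of Lemma~\ref{lem:none} (no bias)}
\label{app:none}

\paragraph{Proof overview.} With $l=\sin^2\theta$, the cost is $\kl(l,f(\theta))$. Let
$u(\theta)\in(l,1)$ solve $\kl(l,u)=K_2$. We show that $f$ is the tangent to $u$ at $\pi/8$ and
lies strictly below $u$ elsewhere.

\paragraph{Step 1: convexity while $u\le1/2$.} Let $\Lambda=\log\frac{u(1-l)}{l(1-u)}>0$, so
that $u-l=2\sinh(\Lambda/2)\sqrt{u(1-u)l(1-l)}$. Implicit differentiation with
$l'=2\sqrt{l(1-l)}$ gives
\[
u'=\frac{l'\Lambda\,u(1-u)}{u-l}=\sqrt{u(1-u)}\;\frac{\Lambda}{\sinh(\Lambda/2)}>0 .
\]
At $\pi/8$ we have $u=1/4$ and $\Lambda=\Lambda_0$, so $u'=c$. While $u\le1/2$,
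\[
\Lambda'=\frac{u'}{u(1-u)}-\frac{l'}{l(1-l)}\le\frac2{\sqrt{u(1-u)}}-\frac2{\sqrt{l(1-l)}}<0 .
\]
Both factors of $u'$ therefore increase. So $u$ is strictly convex on the interval
$\{u\le1/2\}$, and there $f<u$ except at $\pi/8$.

\paragraph{Step 2: the range $u>1/2$.} If $f\le1/2$, then $f<u$. Otherwise \eqref{eq:maxima}
gives $0.388<l\le f\le f(\pi/4)<0.584$, and
\[
\kl(l,f)=\int_l^f\frac{s-l}{s(1-s)}\,ds\le\frac{0.112^2}{2\cdot0.237}<0.027<K_2 .
\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:win} (bias in the winning cells)}
\label{app:win}

\paragraph{Proof overview.} Large angles are handled directly. For $\theta\le\pi/4$ we show
that the cost is convex in $a^2$ along a suitable line. It then suffices to check $a=0$, which
is Lemma~\ref{lem:none}, and one largest value of $a$. We write $l=\sin^2\theta$ throughout.

\paragraph{Step 1: the range of the parameters.} Condition \eqref{eq:adm} gives
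$|\theta|<1.174$. If $a\ge0.3$, it also gives $a\le\cos\theta-0.4$. Hence $a^2\le0.36$ always,
and
\[
a\le\bar a:=\cos\theta-0.4\qquad\text{for }|\theta|\le\pi/4,
\]
because $\bar a>0.3$ there. For $\theta\le0$ we have $-U\le0.152+0.69|\theta|$, which would give
\[
t_0\le-0.0839-0.85|\theta|+0.36\,(0.152+0.69|\theta|)<0 .
\]
So $\theta>0$. For $0<\theta\le0.24$ we have $\sin2\theta\ge1.917\theta$ and hence
$-U\le0.152-0.65\theta$. Checking $a^2=0$ and $a^2=0.36$ gives
\begin{equation}
\label{eq:small}
f-Ua^2\le0.622\,\theta-0.029\qquad(0<\theta\le0.24,\ 0\le a^2\le0.36).
\end{equation}
On this range we also have $l\ge0.98\theta^2$.

\paragraph{Step 2: angles above $\pi/4$.} On $[\pi/4,0.9]$, \eqref{eq:maxima} and convexity of
$T$ give $t_0\le\max\{T(\pi/4),T(0.9)\}<0.084$. Here $w_-\ge0.075$, $w_+\ge0.19$ and $l\ge0.5$,
so
\[
F(t_0)\le g(0.075,-0.042)+g(0.19,-0.042)+g(0.5,0.084)<0.0315<K_2 .
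\]
On $[0.9,1.174]$, \eqref{eq:adm} gives $a^2\le0.055$. The function $T-Ua^2$ is convex in
$\theta$ and affine in $a^2$, and it is below $0.07$ at the four corners of this rectangle. So
\[
F(t_0)\le2g(0.075,-0.035)+g(0.6,0.07)<0.029<K_2 .
\]
In both cases $l/(l+t_0)\ge0.5/0.584>0.84>V$. This proves (i) and (ii) for $\theta\ge\pi/4$.
From now on $0<\theta\le\pi/4$.

\paragraph{Step 3: an affordable transfer at $a=\bar a$.} Let
\[
\bar t=\min\{\,0.039+0.775\,l,\ \ 0.0632+0.17\,l,\ \ 0.087\,\}.
\]
At $a=\bar a$ we have $w_-=0.08$ and $w_+\ge0.5$. The inequality
$\cos\theta\le(\cos^2\theta+0.81)/1.8$ gives $1+\bar a^2\ge(61-25l)/45$. So $\bar t$ is strictly
affordable for $(\theta,\bar a,0)$ if
\[
g(0.08,-\bar t/2)+g(0.5,-\bar t/2)+g(l,\bar t)<K_2\,(61-25l)/45 .
\]
The left side is jointly convex in $(l,\bar t)$ and the right side is affine. It is enough to
check the vertices of the graph of $\bar t$ over $[0,0.5]$:
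\begin{center}
\begin{tabular}{lcccc}
\toprule
$(l,\bar t)$ & $(0,0.039)$ & $(0.04,0.07)$ & $(0.14,0.087)$ & $(0.5,0.087)$\\
\midrule
left side, rounded up & 0.0423 & 0.0419 & 0.0407 & 0.0281\\
right side, rounded down & 0.0434 & 0.0427 & 0.0409 & 0.0345\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Step 4: $T-U\bar a^2\le\bar t$.} For $\theta\le0.24$, $\bar t$ is one of its first
two terms. By \eqref{eq:small}, for every $a^2\le0.36$ these terms exceed $T-Ua^2$ by at least
\[
0.068-0.622\theta+1.739\theta^2\qquad\text{and}\qquad0.0922-0.622\theta+1.146\theta^2 .
\]
Both quadratics have negative discriminant.

For $0.24\le\theta\le\pi/8$ we have $U>0$ and $\bar a^2\ge0.274$, so \eqref{eq:left} gives
\[
T-U\bar a^2\le T-0.274\,U\le0.081-0.52\xi^2 .
\]
Here $l>0.056$, so $\bar t$ is one of its last two terms. The bound is below the third term.
By \eqref{eq:left}, the second term exceeds it by at least $0.007+0.121\xi+0.64\xi^2$, which has
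negative discriminant.

For $\pi/8\le\theta\le\pi/4$ we have $\bar t=0.087$. By \eqref{eq:right} and
$\bar a^2\ge(16-25l)/45$,
\begin{gather*}
T\le0.103554+0.14321\xi-0.7071\xi^2+0.47141\xi^3+0.2358\xi^4,\\
U\ge0.0823+0.4146\xi-0.94\xi^2>0,\qquad\bar a^2\ge0.2741-0.393(\xi+\xi^2)>0 .
\end{gather*}
Multiplying out, and using $0.265\xi-0.133\xi^2\le0.084$ on $[0,\pi/8]$, we obtain
\begin{align*}
T-U\bar a^2&\le0.081+0.062\xi-0.254\xi^2+0.265\xi^3-0.133\xi^4\\
&\le0.081+0.062\xi-0.17\xi^2<0.087 .
\end{align*}

\paragraph{Step 5: a second lower bound on $\bar t$.} Let $T^+=\max(T,0)$ and
$\bar y=\bar a^2/\cos^2\theta$. We claim that $T^+(1-\bar y)\le\bar t$. For $\theta\le0.24$,
Step~4 with $a=0$ gives $T^+\le\bar t$. For larger angles we use that $1-\bar y$ increases with
$\theta$ and that $T$ is unimodal:
\begin{center}
\begin{tabular}{lccc}
\toprule
range of $\theta$ & $[0.24,\pi/8]$ & $[\pi/8,0.65]$ & $[0.65,\pi/4]$\\
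\midrule
upper bound on $T$ & 0.104 & 0.112 & 0.103\\
upper bound on $1-\bar y$ & 0.679 & 0.753 & 0.812\\
lower bound on $\bar t$ & 0.072 & 0.087 & 0.087\\
\bottomrule
\end{tabular}
\end{center}
In each column, the product of the first two entries is below the third.

\paragraph{Step 6: convexity in $a^2$, which proves (i).} Fix $\theta$ and let
$y=a^2/\cos^2\theta$ range over $[0,\bar y]$. Let $t(y)$ be affine with $t(0)=T^+$ and
$t(\bar y)=\bar t$. By Step~4, $t_0\le t(y)$. By Step~5, $t(y)=T^+(1-y)+\kappa y$ with
$\kappa\ge0$, so $t(y)/(1-y)$ is nonnegative, nondecreasing and convex. Since
$w_\pm=\frac12\cos^2\theta\,(1\pm\sqrt y)^2$, the $j$-th term of $F_{\rm win}(t(y))$ in the
expansion \eqref{eq:series} is a positive constant times
\[
\Bigl(\frac{t(y)}{1-y}\Bigr)^j\cdot\frac1{(1-y)^{j-2}}\cdot
\bigl[(1+\sqrt y)^{2j-2}+(1-\sqrt y)^{2j-2}\bigr].
\]
The bracket is a polynomial in $y$ with nonnegative coefficients. All three factors are
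nonnegative, nondecreasing and convex, so their product is convex. The losing cost $g(l,t(y))$
is convex as well. Thus $F(t(y))-K_2(1+a^2)$ is convex in $y$. It is negative at $\bar y$ by
Step~3. At $0$ it is nonpositive by Lemma~\ref{lem:none} (trivially if $T^+=0$), and negative
unless $\theta=\pi/8$. This proves (i).

\paragraph{Step 7: part (ii).} We must show that $l-V(f-Ua^2)\ge0$, where
$f-Ua^2=l+t_0>0$. For $\theta\le0.24$, use \eqref{eq:small} and $V\le0.152+1.19\theta$. For
$\theta\ge0.24$, use $U>0$ together with \eqref{eq:left} or \eqref{eq:right}. This gives
\[
l-V(f-Ua^2)\ge
\begin{cases}
0.0044-0.0601\theta+0.239\theta^2,&\theta\le0.24,\\
0.00086-0.0167\xi-0.0707\xi^2,&0.24\le\theta\le\pi/8,\\
0.00086-0.0168\xi+0.0955\xi^2+\xi^3(0.0937-0.2358\xi),&\pi/8\le\theta\le\pi/4 .
\end{cases}
\]
The first bound has negative discriminant. The second is positive because $-0.153\le\xi\le0$. In
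the third, the quadratic part has negative discriminant and the last term is nonnegative.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:lose} (bias in the losing cells)}
\label{app:lose}

\paragraph{Proof overview.} For the transfer $t=t_0-(1-\rho)b^2$, the new losing masses are
again perfect squares. We use this to show that the losing cost rises by less than $2K_2b^2$.
The larger total mass covers half of this amount, and the smaller winning cost covers the other
half. Let $S=\sin\theta$ and $\ell=S^2+t_0$, so that $S^2=\rho\ell$ and $t_0=(1-\rho)\ell$.

\paragraph{Step 1: reduction to $b\le S$.} If $b$ increases beyond $S$, both losing masses and
the total mass increase, and the range of $t$ shrinks. Since $F$ is increasing, we may therefore
assume that $0<b\le S$ and $t=t_0-(1-\rho)b^2$. Then $\mu:=t/t_0=1-b^2/\ell\ge1-\rho$.

\paragraph{Step 2: the losing cost.} We have $p_\pm+t/2=(S\pm\rho b)^2/(2\rho)$, so
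\[
F_{\rm lose}(t)=t+(S^2+b^2)\log\rho+\sum_\pm(S\pm b)^2\log\frac{S\pm b}{S\pm\rho b}.
\]
The sum vanishes at $\rho=1$. Differentiating in $\rho$ shows that it equals
\[
2b^2\int_\rho^1\frac{(2-s)S^2-sb^2}{S^2-s^2b^2}\,ds\le2b^2\int_\rho^1(2-s)\,ds=b^2(1-\rho)(3-\rho),
\]
where the inequality uses $s(2-s)\le1$. Since $g(S^2,t_0)=t_0+S^2\log\rho$,
\[
F_{\rm lose}(t)\le g(S^2,t_0)+b^2\bigl[\log\rho+(1-\rho)(2-\rho)\bigr].
\]
The bracket has derivative $(1-\rho)(1-2\rho)/\rho$. Its maximum is therefore
$\frac34-\log2<0.057<2K_2$.

\paragraph{Step 3: the budget left for the winning cells.} Let $R=K_2(1+a^2)-g(S^2,t_0)$, so
that $F_{\rm win}(t_0)\le R$. Put $W=w_++w_-=1+a^2-S^2$ and $\omega(s)=s/((S^2+s)(W-s))$. By
convexity and homogeneity, $g(W,-t_0)\le F_{\rm win}(t_0)$. Hence
\[
(1+a^2)\int_0^{t_0}\omega(s)\,ds=g(S^2,t_0)+g(W,-t_0)\le K_2(1+a^2).
\]
The function $\omega$ is increasing, so Chebyshev's integral inequality gives
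\[
g(S^2,t_0)=\int_0^{t_0}(W-s)\,\omega(s)\,ds\le(W-t_0/2)\,K_2 .
\]
Therefore $R\ge K_2(S^2+t_0/2)=K_2\ell(1+\rho)/2$.

\paragraph{Step 4: adding the costs.} By \eqref{eq:series}, $F_{\rm win}(t)\le\mu^2R$. By
Steps~1 and~3,
\[
(1-\mu^2)R\ge\frac{b^2}\ell\,(2-\rho)\cdot\frac{K_2\ell(1+\rho)}2\ge K_2b^2 .
\]
Together with Step~2, this gives
$F(t)<R-K_2b^2+g(S^2,t_0)+2K_2b^2=K_2(1+a^2+b^2)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:chsh} (optimality of CHSH)}
\label{app:chsh}

\paragraph{Proof overview.} Let $J(P)=\min_Q\max_k\KL(P_k\|Q_k)$, where $Q$ ranges over local
behaviours. Then $\Kstar(P,\sigma)\le J(P)$. The function $J$ is convex, is invariant under
relabelling and vanishes on local behaviours. By (F1) and (F3), it suffices to bound $J$ on
qubit behaviours with $v>0$. Steps~1--3 show that these satisfy $J\le K_2$, strictly unless
$P=P^\circ$. Step~4 treats equality in general.

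\paragraph{Step 1: violations up to $0.15$.} If $v\le0.15$, Lemma~\ref{lem:poly}(i) writes $P$
as a mixture of the $D_j$ and the behaviours $0.15N^++0.85D_j$. The shift
$(z_1,z_2,z_3,z_4)\mapsto(z_2,z_3,z_4,-z_1)$ preserves $J$ and $N^+$, and it permutes the $D_j$
transitively. So it is enough to treat the assignment $({+}{+}{+}{+})$. Let $Q$ have the
following weights:
\begin{center}
\begin{tabular}{cccccc}
\toprule
${+}{+}{+}{+}$ & ${-}{-}{+}{+}$ & ${+}{+}{-}{-}$ & ${-}{-}{-}{+}$ & ${+}{-}{-}{-}$ & ${-}{-}{-}{-}$\\
\midrule
0.902 & 0.0155 & 0.0155 & 0.028 & 0.028 & 0.011\\
\bottomrule
\end{tabular}
\end{center}
The divergences are
\begin{align*}
\text{edges 1 and 3:}\quad&0.925\log\tfrac{0.925}{0.9175}+0.075\log\tfrac{0.075}{0.0545}<0.0315,\\
\text{edge 2:}\quad&0.925\log\tfrac{0.925}{0.902}+0.075\log\tfrac{0.075}{0.067}<0.0318,\\
\text{edge 4:}\quad&0.85\log\tfrac{0.85}{0.902}+0.15\log\tfrac{0.075}{0.0435}<0.0313 .
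\end{align*}
Hence $J(P)<K_2$.

\paragraph{Step 2: the edges when $v>0.15$.} Let $\alpha_1,\dots,\alpha_5$ be the angles of the
observables $z_1,\dots,z_5$ in (F3), and put
\[
\theta_k=\tfrac12(\alpha_{k+1}-\alpha_k),\qquad\varphi_k=\tfrac12(\alpha_{k+1}+\alpha_k).
\]
Choose the angles modulo $2\pi$ so that $|\theta_k|\le\pi/2$. Since $z_5=-z_1$, the difference
$\alpha_5-\alpha_1$ is an odd multiple of $\pi$. Negating all angles does not change $P$, so we
may assume $\sum_k\theta_k\ge\pi/2$.

The observable with angle $\alpha$ has eigenvectors $(\cos\frac\alpha2,\sin\frac\alpha2)$ and
$(-\sin\frac\alpha2,\cos\frac\alpha2)$. Taking inner products with the state shows that
$(1+r)P_k$ is the table \eqref{eq:cells} with parameters
\[
\theta_k,\qquad a_k=\sqrt r\,|\cos\varphi_k|,\qquad b_k=\sqrt r\,|\sin\varphi_k|,
\]
up to the order of the cells within each pair.

We now verify \eqref{eq:adm}. By Lemma~\ref{lem:poly}(i), each winning cell has probability
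above $0.075$, so
\begin{equation}
\label{eq:gap}
|\cos\theta_k-a_k|>\sqrt{0.15\,(1+r)} .
\end{equation}
Since $r\ge a_k^2$, it remains to exclude $a_k>\cos\theta_k$. Let
$Z_1=\sum_k\cos\alpha_k\cos\alpha_{k+1}$ and $Z_2=\sum_k\sin\alpha_k\sin\alpha_{k+1}$. Each is
a CHSH expression in numbers from $[-1,1]$, so each is at most $2$. From \eqref{eq:cells},
\[
Z_1+\frac{1-r}{1+r}\,Z_2=\sum_k\E z_kz_{k+1}=2+2v>2.3 .
\]
Hence $Z_2>0$ and $r<0.74$. It follows that $\sum_k\cos2\theta_k=Z_1+Z_2>2.3$, so
$\sum_k\sin^2\theta_k<0.85$ and every $\cos\theta_k$ exceeds $\sqrt{0.15}$. Suppose that
$a_k>\cos\theta_k$. Then \eqref{eq:gap} gives $r\ge a_k^2>0.6$. A second application gives
$r\ge a_k^2>(\sqrt{0.15}+\sqrt{0.24})^2>0.76$, a contradiction.

\paragraph{Step 3: the transfers telescope.} Let $t_k=t(\theta_k,a_k,b_k)$ and
$\xi_k=\theta_k-\pi/8$. Since $a_k^2+b_k^2=r$ and $a_k^2-b_k^2=r\cos2\varphi_k$, the losing mass
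on edge $k$ after the transfer satisfies
\[
\sin^2\theta_k+b_k^2+t_k\ \ge\ \frac{1+r}4+\Bigl(c+\frac r4\Bigr)\xi_k
-0.47\,r\sin2\theta_k\cos2\varphi_k .
\]
We have $\sum_k\xi_k\ge0$. The terms
$\sin2\theta_k\cos2\varphi_k=\frac12(\sin2\alpha_{k+1}-\sin2\alpha_k)$ sum to zero. Summing over
$k$ therefore gives $\sum_kt_k\ge(1+r)v$.

Scale the $t_k$ down so that equality holds, apply them to the tables $(1+r)P_k$, and divide by
$1+r$. The result $Q$ is nonnegative because the costs are finite. It has the marginals of $P$
and satisfies $v(Q)=0$, so it is local by Lemma~\ref{lem:poly}(i). By
Proposition~\ref{prop:edge}, $\KL(P_k\|Q_k)\le K_2$ for every $k$.

If $P\ne P^\circ$, some edge differs from $(\pi/8,0,0)$, and its transfer is strictly
affordable. Increase that transfer slightly before scaling. The scaling factor is then below
one, so $J(P)<K_2$.

\paragraph{Step 4: equality.} Suppose that $P$ is quantum and $\Kstar(P,\sigma)=K_2$. Then
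$J(P)=K_2$, so every component of $P$ in (F3) is a relabelling of $P^\circ$. Relabel so that
$v(P)>0$. All relabellings of $P^\circ$ other than $P^\circ$ itself have $v<0$. If one of them
occurs, then $P$ lies strictly between $P^\circ$ and a no-signalling behaviour with $v=0$, and
convexity gives $J(P)<K_2$. Hence $P=P^\circ$.

For $P^\circ$, the equal transfers $v/4$ cost exactly $K_2$ each, and the cost has the same
positive derivative on every edge. If $\sigma_j>\sigma_k$, moving a small amount of transfer
from edge $j$ to edge $k$ brings the weighted cost below $K_2$. So $\sigma$ is uniform.
Conversely, with uniform settings every local behaviour loses with probability at least $1/4$,
and data processing gives $\Kstar(P^\circ,\sigma)\ge K_2$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Ac\'in et~al.(2005)]{acin2005}
A.~Ac\'in, R.~Gill and N.~Gisin. Optimal Bell tests do not require maximally entangled states.
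\emph{Physical Review Letters}, 95:210402, 2005.

\bibitem[Banik et~al.(2013)]{banik2013}
M.~Banik, M.~R. Gazi, S.~Ghosh and G.~Kar. Degree of complementarity determines the nonlocality
in quantum mechanics. \emph{Physical Review A}, 87:052125, 2013.

\bibitem[Bierhorst(2016)]{bierhorst2016}
P.~Bierhorst. Geometric decompositions of Bell polytopes with practical applications.
\emph{Journal of Physics A}, 49:215301, 2016.

\bibitem[Cirel'son(1980)]{cirelson1980}
B.~S. Cirel'son. Quantum generalizations of Bell's inequality. \emph{Letters in Mathematical
Physics}, 4:93--100, 1980.

\bibitem[Clauser et~al.(1969)]{chsh1969}
J.~F. Clauser, M.~A. Horne, A.~Shimony and R.~A. Holt. Proposed experiment to test local
hidden-variable theories. \emph{Physical Review Letters}, 23:880--884, 1969.

\bibitem[Designolle et~al.(2019)]{designolle2019}
S.~Designolle, M.~Farkas and J.~Kaniewski. Incompatibility robustness of quantum measurements:
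a unified framework. \emph{New Journal of Physics}, 21:113053, 2019.

\bibitem[Fine(1982)]{fine1982}
A.~Fine. Hidden variables, joint probability, and the Bell inequalities. \emph{Physical Review
Letters}, 48:291--295, 1982.

\bibitem[Gill(2007)]{gill2007}
R.~D. Gill. Better Bell inequalities (passion at a distance). \emph{IMS Lecture Notes--Monograph
Series}, 55:135--148, 2007. arXiv:math/0610115.

\bibitem[Gill(2023)]{gill2023}
R.~D. Gill. Optimal statistical analyses of Bell experiments. \emph{AppliedMath}, 3:446--460,
2023.

\bibitem[Greenberger et~al.(1989)]{ghz1989}
D.~M. Greenberger, M.~A. Horne and A.~Zeilinger. Going beyond Bell's theorem. In \emph{Bell's
Theorem, Quantum Theory and Conceptions of the Universe}, pages 69--72. Kluwer, 1989.

\bibitem[Gr\"unwald et~al.(2024)]{grunwald2024}
P.~Gr\"unwald, R.~de~Heide and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical
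Society, Series B}, 86:1091--1128, 2024.

\bibitem[Hardy(1993)]{hardy1993}
L.~Hardy. Nonlocality for two particles without inequalities for almost all entangled states.
\emph{Physical Review Letters}, 71:1665--1668, 1993.

\bibitem[Masanes(2005)]{masanes2005}
Ll.~Masanes. Extremal quantum correlations for $N$ parties with two dichotomic observables per
site. arXiv:quant-ph/0512100, 2005.

\bibitem[Mermin(1990)]{mermin1990}
N.~D. Mermin. Extreme quantum entanglement in a superposition of macroscopically distinct
states. \emph{Physical Review Letters}, 65:1838--1840, 1990.

\bibitem[Peres(2000)]{peres2000}
A.~Peres. Bayesian analysis of Bell inequalities. \emph{Fortschritte der Physik}, 48:531--535,
2000.

\bibitem[van Dam et~al.(2005)]{vandam2005}
W.~van Dam, R.~D. Gill and P.~D. Gr\"unwald. The statistical strength of nonlocality proofs.
\emph{IEEE Transactions on Information Theory}, 51:2812--2835, 2005. arXiv:quant-ph/0307125.

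\bibitem[Wang(2026)]{wang2026}
R.~Wang. The certification exponent: instance-optimal sequential certification of policy
improvement from history-dependent logs. arXiv preprint, October 2026.

\bibitem[Werner and Wolf(2001)]{werner2001}
R.~F. Werner and M.~M. Wolf. All-multipartite Bell-correlation inequalities for two dichotomic
observables per site. \emph{Physical Review A}, 64:032112, 2001.

\bibitem[Wolf et~al.(2009)]{wolf2009}
M.~M. Wolf, D.~Perez-Garcia and C.~Fernandez. Measurements incompatible in quantum theory cannot
be measured jointly in any other no-signaling theory. \emph{Physical Review Letters},
103:230402, 2009.

\bibitem[Zhang et~al.(2010)]{zhang2010}
Y.~Zhang, E.~Knill and S.~Glancy. Statistical strength of experiments to reject local realism
with photon pairs and inefficient detectors. \emph{Physical Review A}, 81:032117, 2010.

\bibitem[Zhang et~al.(2011)]{zhang2011}
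Y.~Zhang, S.~Glancy and E.~Knill. Asymptotically optimal data analysis for rejecting local
realism. \emph{Physical Review A}, 84:062118, 2011.

\end{thebibliography}

\end{document}
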